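# SHARP ITERATION BOUNDS FOR LEVENBERG-MARQUARDT METHODS WITH SMOOTH NCP FUNCTIONS AT DEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhou, Alcantara and Chen introduced the smooth NCP functions $\phi_{p,q}$ and analyzed an inexact Levenberg-Marquardt method under a local error bound. We study degenerate solutions, where that bound fails. Let $2\le p\le q$ and $q>2$, and let the problem be given by a $C^2$ uniform P-function satisfying a generic curvature condition. Consider Levenberg-Marquardt methods with bounded step sizes whose residuals stay below a fixed multiple of the initial one. In the worst case over nearby starting points, they need order $\varepsilon^{-(q-2)/2}$ iterations to come within $\varepsilon$ of the solution, however the regularization is chosen. When the curvature is definite, an Armijo or ratio test raises this to $\varepsilon^{-2(q-2)/3}$. Both orders are attained, the first by a method with nonincreasing residuals. The method of Tang et al. needs at least order $\varepsilon^{-(2q-2)}$ iterations. On a scalar example, no sign-changing NCP function of Hölder class $C^q$ improves the first two exponents.

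*2020 Mathematics Subject Classification.* 90C33, 65K05, 90C60.

*Key words and phrases.* Nonlinear complementarity problem, smooth NCP function, Levenberg-Marquardt method, degenerate solution, lower bound.

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for $z=(x,y)$ with

$$x\ge0,\quad y\ge0,\quad y=F(x),\quad x^Ty=0. \tag{1.1}$$

A solution $z^*$ is *degenerate* if $x_i^*=y_i^*=0$ for some $i$. We refer to [5] for theory and applications.

An *NCP function* is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is $\{a\ge0,\ b\ge0,\ ab=0\}$. It turns (1.1) into the system

$$H(z):=\big(F(x)-y,\ \phi(x_1,y_1),\dots,\phi(x_n,y_n)\big)=0. \tag{1.2}$$

With the Fischer-Burmeister function [7] this system is nonsmooth, but degeneracy does not prevent fast convergence of Newton-type methods [4, 5]. Smooth systems go back to Mangasarian [14]. Starting from the $p$-norm function of Chen and Pan [2], Tang, Zhou, Alcantara and Chen [18] introduced

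$$\phi_{p,q}(a,b)=\|(a,b)\|_p^q-\operatorname{sgn}(a+b)|a+b|^q, \tag{1.3}$$

which is continuously differentiable for $q\ge p>1$. They solved (1.2) by an inexact Levenberg-Marquardt (LM) method, called ILMM. Their local analysis assumes that $\|H(z)\|\ge c\|z-z^*\|$ near $z^*$. At a degenerate solution the Jacobian $J$ of $H$ has a zero row, so this assumption fails.

For singular solutions, the closest earlier results are upper bounds. Oberlin and Wright [17] proved linear convergence of Newton's method for a close relative of $\phi_{2,2}$. Linear convergence of the LM method is proved in [11], and acceptance of the unit Newton step in [8]. These results require 2-regularity, which fails for $q>2$ because the degenerate rows vanish to second order. Sublinear LM rates follow from the Łojasiewicz inequality [1]. In our setting that argument gives $O(\varepsilon^{-(2q-2)})$ iterations. Yudin and Gasnikov [20] recently proved lower bounds for Gauss-Newton methods on specially constructed general systems.

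In this paper, we determine what can be gained by changing the regularization, the linear solver and the line search of ILMM. Let $\psi=\frac12\|H\|^2$ and $s^k=z^{k+1}-z^k$. For constants $\Gamma\ge1$ and $\kappa>0$, consider the *level set condition*

$$\|H(z^k)\|\le\Gamma\|H(z^0)\|,\qquad \|J(z^k)s^k\|\le\Gamma\|H(z^0)\|\qquad\forall k, \tag{L}$$

and the *sufficient decrease condition*

$$\psi(z^k)-\psi(z^{k+1})\ge\kappa\|J(z^k)s^k\|^2\qquad\forall k. \tag{S}$$

The usual monotone and nonmonotone LM methods satisfy (L), and those with an Armijo or ratio test satisfy (S). For a given method, let $N(\varepsilon)$ be the supremum, over $z^0$ in a small fixed neighbourhood of $z^*$, of the first $k$ with $\|z^k-z^*\|\le\varepsilon$.

Let $F$ be a $C^2$ uniform P-function with a degenerate solution, and let $2\le p\le q$ and $q>2$. We prove the following bounds on $N(\varepsilon)$.

| Method | Lower bound | Curvature hypothesis | Attained by |
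|---|---|---|---|
| any satisfying (L) | $c\,\varepsilon^{-(q-2)/2}$ | (4.1) | an LM method with nonincreasing $\psi$ |
| any satisfying (S) | $c\,\varepsilon^{-2(q-2)/3}$ | (4.2) | an LM method passing the ratio test |
| ILMM, any parameters | $c\,\varepsilon^{-(2q-2)}$ | (4.1) | (lower bound only) |

These bounds hold for each fixed problem satisfying the hypotheses. Condition (4.1) is generic, and it is equivalent to (4.2) when there is one degenerate index. The first two rows show that asking for sufficient decrease, instead of monotonicity alone, costs a power of $1/\varepsilon$.

The obstruction is a curved valley of $\psi$, and it is related to the Maratos effect [15]. Transtrum and Sethna [19] discuss the slow progress of LM methods in such valleys and the benefit of uphill steps. Jarre [12] used a winding valley to bound the length of descent paths from below, and a valley manifold underlies the analysis of gradient descent in [3]. To our knowledge, the sharp exponents above and the separation between (L) and (S) are new.

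Section 2 describes $H$ near $z^*$, and Section 3 presents the methods. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats other NCP functions, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and

$$r=\|z-z^*\|,\qquad h=\|H(z)\|,\qquad R=h^{1/q}.$$

A subscript $k$ on these quantities, or on $H,J,\psi$, means evaluation at $z^k$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $F$, $\phi$ and the fixed parameters of the method.

## 2. Properties of the function $H$

The following assumption is in force in Sections 2–5.

**Assumption 2.1.** We have $\phi=\phi_{p,q}$ with $2\le p\le q$. The mapping $F$ is $C^2$ and, for some $\xi>0$,

$$\max_i\,(u_i-v_i)(F_i(u)-F_i(v))\ge\xi\|u-v\|^2\qquad\forall u,v\in\mathbb R^n.$$

The point $z^*$ is a degenerate solution of (1.1).

Let $\mathcal A=\{i:x_i^*>0\}$, $\mathcal B=\{i:x_i^*=y_i^*=0\}$ and $\mathcal C=\{i:y_i^*>0\}$. Reorder the rows of $H$ as $H=(E,G)$, where

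$$E_0(z)=F(x)-y,\qquad E(z)=\big(E_0(z),(\phi(x_i,y_i))_{i\notin\mathcal B}\big),\qquad G(z)=(\phi(x_i,y_i))_{i\in\mathcal B}.$$

Put $T=\{v\in\mathbb R^n: v_{\mathcal C}=0,\ (F'(x^*)v)_{\mathcal A}=0\}$.

**Proposition 2.2.**

(i) *If $h\le1$, then $r\le CR$.*

(ii) *Near $z^*$, the Jacobian $E'$ is Lipschitz and $\|E'(z)^Tu\|\ge c\|u\|$ for all $u$. The zeros of $E$ near $z^*$ form a $C^2$ manifold $\mathcal M$ of dimension $|\mathcal B|$, and $\operatorname{dist}(z,\mathcal M)\le C\|E(z)\|$. Moreover, $\ker E'(z^*)=\{(v,F'(x^*)v):v\in T\}$.*

(iii) *There is $K>0$ such that $\|G(z)\|\le\frac K2r^q$. Also $\|G'(z)\|\le Cr^{q-1}$, $G'(z)(z-z^*)=qG(z)$, and*

$$\|G(z+d)-G(z)-G'(z)d\|\le C(r+\|d\|)^{q-2}\|d\|^2.$$

*Proof.* The function $\phi$ is positively homogeneous of degree $q$. Since $p\ge2$, the $p$-norm is $C^2$ away from the origin. Since $q\ge2$, it follows that

$$\|\nabla\phi(u)-\nabla\phi(v)\|\le C(\|u\|+\|v\|)^{q-2}\|u-v\|.$$

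These facts and Euler's identity give (iii).

For $a,b>0$ we have $\nabla\phi(a,0)=(0,-qa^{q-1})$ and $\nabla\phi(0,b)=(-qb^{q-1},0)$. Up to nonzero factors, the components of $E'(z^*)(u,v)$ are therefore $F'(x^*)u-v$, $v_{\mathcal A}$ and $u_{\mathcal C}$. The matrix $F'(x^*)$ is a P-matrix, so its $\mathcal A\times\mathcal A$ block is nonsingular. Hence $E'(z^*)$ is onto and has the stated kernel. Near $z^*$, the equation $E=0$ is equivalent to the regular $C^2$ system $y=F(x)$, $y_{\mathcal A}=0$, $x_{\mathcal C}=0$. The implicit function theorem gives (ii).

On the unit circle, $\phi$ vanishes only at $(1,0)$ and $(0,1)$, and both zeros are simple. By homogeneity,

$$|\phi(a,b)|\ge c|\min(a,b)|\,\|(a,b)\|^{q-1}\ge c|\min(a,b)|^q. \tag{2.1}$$

For a uniform P-function, the level sets of $\psi$ are bounded [18, Lemma 4.3]. Thus $f:=F(x)-F(x^*)$ satisfies $\|f\|\le C\|x-x^*\|$ when $h\le1$.

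Let $m=\min(x,y)$ and $e=E_0(z)$. The vectors $x-m$ and $y-m$ are nonnegative and complementary, so $(x_i-m_i-x_i^*)(y_i-m_i-y_i^*)\le0$ for each $i$. Since $y-y^*=f-e$, this reads

$$(x_i-x_i^*)f_i\le m_if_i+(x_i-x_i^*-m_i)(e_i+m_i).$$

The uniform P-property now gives $\|x-x^*\|\le C(\|m\|+\|e\|)$, and the same bound follows for $\|y-y^*\|$. Together with (2.1), this proves (i). $\square$

By (i), every point with a small residual is close to $z^*$. We use this without further mention.

**Lemma 2.3.** *There is $C_0\ge1$ such that, if $h>0$ is small and $t\in[0,1]$, then some $\hat d$ satisfies*

$$\|\hat d\|\le C_0(tR+h),\qquad \|H+J\hat d\|\le(1-t)\|G\|+C_0(tR+R^{q-1})h. \tag{2.2}$$

*Moreover, for small $h>0$,*

$$\|\nabla\psi\|\ge ch^2/R,\qquad \|\nabla\psi\|\ge c\|E\|. \tag{2.3}$$

*Proof.* Put $\hat d=-\frac tq(z-z^*)+u$, where $u$ is the least-norm solution of

$$E'(z)u=-E(z)+\tfrac tqE'(z)(z-z^*).$$

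Since $E'(z)(z-z^*)=E(z)+O(r^2)$, we have $\|u\|\le C(h+tR^2)$. By construction, $E+E'\hat d=0$ and $G+G'\hat d=(1-t)G+G'u$. Now $\|G'\|\le CR^{q-1}$ gives (2.2).

For $t=1$ we get $\|\hat d\|\le CR$ and $\|H+J\hat d\|\le h/2$. Hence $\nabla\psi^T\hat d\le-h^2/2$, which proves the first part of (2.3). The second follows from

$$c\|E\|\le\|E'^TE\|\le\|\nabla\psi\|+\|G'^TG\|\le\|\nabla\psi\|+Ch^2/R.\qquad\square$$

## 3. Levenberg-Marquardt methods

We first identify methods that satisfy (L) and (S). Note that (S) implies (L) with a suitable $\Gamma$.

**Proposition 3.1.** *Let $s^k=\lambda_kd^k$ with $0\le\lambda_k\le\bar\lambda$, where $d^k$ minimizes $\|H_k+J_kd\|^2+d^TD_kd$ over some linear subspace and $D_k$ is symmetric positive semidefinite. Fix $\sigma>0$.*

(a) *If $h_k/h_0$ is bounded by a constant, then* (L) *holds.*

(b) *Suppose that each step passes the Armijo test $\psi_k-\psi_{k+1}\ge-\sigma\nabla\psi_k^Ts^k$, or has $\lambda_k=1$ and passes the ratio test*

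$$\psi_k-\psi_{k+1}\ge\sigma\big(\psi_k-\tfrac12\|H_k+J_kd^k\|^2\big).$$

*Then* (S) *holds.*

(c) *Suppose that $h_0\le1$, the subspace is $\mathbb R^{2n}$, $D_k=\mu_kI$ with $\mu_k\le\bar\mu$, and each step has $\lambda_k=1$ and passes the ratio test. Then, for some $\kappa>0$,*

$$\psi_k-\psi_{k+1}\ge\kappa\big(\|J_ks^k\|^2+\|\nabla\psi_k\|^2\big)\qquad\forall k. \tag{3.1}$$

*Proof.* We omit the index $k$. Optimality along the line through $d$ gives

$$-H^TJd=\|Jd\|^2+d^TDd.$$

Hence $\|Jd\|\le h$, which proves (a). The same identity gives $-\nabla\psi^Ts\ge\|Js\|^2/\bar\lambda$ and

$$\psi-\tfrac12\|H+Jd\|^2=\tfrac12\|Jd\|^2+d^TDd.$$

This proves (b). For (c), use also $\|\nabla\psi\|\le\|J\|\|Jd\|+\mu\|d\|$. $\square$

The proposition allows arbitrary regularization and scaling, Gauss-Newton steps, and truncated conjugate gradient solves. Part (a) covers the nonmonotone line searches of [10, 13].

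For the upper bounds we use the trust region form of the LM step [16]. Let $d(\Delta)$ be the least-norm minimizer of $\|H+Jd\|$ subject to $\|d\|\le\Delta$. It is continuous in $\Delta$, and for $\Delta>0$ there is $\mu\ge0$ with

$$(J^TJ+\mu I)d=-J^TH,\qquad \mu(\Delta-\|d\|)=0. \tag{3.2}$$

**Algorithm 3.2** (*A local Levenberg-Marquardt method*)

**Step 0:** Choose $a\in(0,1)$, a point $z^0$ and one of the rules A, B, C. Set $k:=0$.

**Step 1:** If $h_k=0$, stop.

**Step 2:** Determine $\Delta_k$ by the chosen rule.

- *Rule A:* $\Delta_k=ah_k^{1/2}$.
- *Rule B:* $\Delta_k=ah_k^{(2q-1)/(3q)}$.
- *Rule C:* Use the radius of Rule A if its step gives a residual at most $\frac34h_k$. Otherwise take the largest $\Delta\in[0,ah_k^{1/q}]$ with $\|H(z^k+d(\Delta))\|\le h_k$.

**Step 3:** Set $z^{k+1}:=z^k+d(\Delta_k)$, increase $k$ by one and return to Step 1.

Two comments are in order.

(i) Radii given by a power of the residual were used under an error bound by Fan [6]. None of our rules needs to know the set $\mathcal B$.

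(ii) Rules A and B use one evaluation of $H$ and $J$ per iteration. Rule C contains an exact one-dimensional search, whose trial points are not counted as iterations. Its role is to show that the order of Rule A is compatible with monotonicity.

## 4. Lower bounds

In this section $q>2$. We use the *curvature condition*

$$F''(x^*)[v,v]\ne0\qquad\forall v\in T\setminus\{0\}, \tag{4.1}$$

and its *definite* form: for some $w\in\mathbb R^n$,

$$w^TF''(x^*)[v,v]>0\qquad\forall v\in T\setminus\{0\}. \tag{4.2}$$

Since $\dim T=|\mathcal B|$, the two conditions coincide when $|\mathcal B|=1$. For each unit vector $v\in T$, the equation $F''(x^*)[v,v]=0$ imposes $n$ independent linear conditions on $F''(x^*)$. The unit sphere of $T$ has dimension less than $n$. Hence (4.1) fails only for a closed null set of second derivatives.

For example, let $M$ be a P-matrix and $F_i(x)=(Mx)_i+e^{x_i}-1$. Then Assumption 2.1 and (4.2) hold with $z^*=0$ and $w=(1,\dots,1)$.

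**Lemma 4.1.** *Let $z$ and $z+s$ be sufficiently close to $z^*$. Under* (4.1),

$$c\|s\|^2\le\|E(z)\|+\|E(z+s)\|+\|J(z)s\|. \tag{4.3}$$

*Under* (4.2),

$$c\|s\|^2\le w^T\big(E_0(z+s)-E_0(z)\big)+C\|J(z)s\|. \tag{4.4}$$

*Proof.* For $s=(u,v)$, put $Q(s)=\frac12F''(x^*)[u,u]$. As the neighbourhood of $z^*$ shrinks,

$$E_0(z+s)-E_0(z)-E_0'(z)s=Q(s)+o(1)\|s\|^2$$

and

$$\|E'(z)s\|^2=\|E'(z^*)s\|^2+o(1)\|s\|^2.$$

Under (4.1), Proposition 2.2(ii) and compactness of the unit sphere give

$$\|Q(s)\|+\|E'(z^*)s\|^2\ge c\|s\|^2.$$

Under (4.2), the form $w^TQ$ is positive definite on $\ker E'(z^*)$, so for large $C$,

$$w^TQ(s)+C\|E'(z^*)s\|^2\ge c\|s\|^2.$$

Substitute the two expansions and absorb the error terms. Both $\|E_0'(z)s\|$ and $\|E'(z)s\|^2$ are at most $\|J(z)s\|$ for small $s$, and the claims follow. $\square$

**Theorem 4.2.** *Let $q>2$ and let $\varepsilon>0$ be small.*

(i) *Under* (4.1), *every method satisfying* (L) *has $N(\varepsilon)\ge c\,\varepsilon^{-(q-2)/2}$.*

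(ii) *Under* (4.2), *every method satisfying* (S) *has $N(\varepsilon)\ge c\,\varepsilon^{-2(q-2)/3}$.*

*Proof.* Choose $z^0\in\mathcal M$ with $r_0=2\varepsilon$. Then $h_0\le C\varepsilon^q$, and (L) keeps all iterates near $z^*$. Suppose that $r_N\le\varepsilon$, so that $\sum_{k<N}\|s^k\|\ge\varepsilon$.

(i) By (4.3) and (L), each step has length at most $Ch_0^{1/2}$. Thus

$$\varepsilon\le CNh_0^{1/2}. \tag{4.5}$$

(ii) By (S), $\sum_k\|J_ks^k\|^2\le Ch_0^2$. When we sum (4.4), its first term telescopes, and so

$$\sum_{k<N}\|s^k\|^2\le Ch_0+C\sum_{k<N}\|J_ks^k\|\le CN^{1/2}h_0.$$

A second application of the Cauchy-Schwarz inequality gives

$$\varepsilon\le CN^{3/4}h_0^{1/2}. \tag{4.6}$$

Inserting $h_0\le C\varepsilon^q$ in (4.5) and (4.6) completes the proof. $\square$

The starting point in this proof depends on $\varepsilon$. For the methods of Proposition 3.1(c) and for ILMM, the slowdown persists along entire sequences. For small $\bar r>0$, define

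$$W=\{z:\ 0<r<\bar r,\ \ h<Kr^q\}.$$

This set is open and contains all points of $\mathcal M\setminus\{z^*\}$ near $z^*$. By the choice of $K$,

$$h\ge Kr^q\quad\Longrightarrow\quad\|E\|\ge h/2. \tag{4.7}$$

**Theorem 4.3.** *Let $q>2$, let* (4.1) *hold, and fix $\kappa>0$. If $\bar r$ is small, then every sequence satisfying* (3.1) *with $z^0\in W$ obeys*

$$r_k\ge c\min\{r_0,\ k^{-3/(2q-4)}\}\qquad\forall k\ge1.$$

*Proof.* By (4.3), (2.3) and (3.1), we have $\sum_{k\ge j}\|s^k\|^4\le Ch_j^2$. Hölder's inequality gives

$$\|z^l-z^j\|\le C(l-j)^{3/4}h_j^{1/2}\qquad(l>j). \tag{4.8}$$

If $h_k\ge Kr_k^q$, then (4.7), (2.3) and (3.1) give $h_{k+1}\le\vartheta h_k$ for a constant $\vartheta\in[\frac12,1)$. Otherwise $h_{k+1}\le h_k<Kr_k^q$.

We claim that $h_k\le2Kr_k^q$ for all $k$. If this holds at $k$, then $h_{k+1}\le2\vartheta Kr_k^q$ in both cases above. Also $\|s^k\|\le Cr_k^{q/2}$ by (4.8), and $r_k\le Ch_0^{1/q}\le C\bar r$. Since $q>2$, a small $\bar r$ ensures $r_{k+1}^q\ge\vartheta r_k^q$. This proves the claim, and also shows that $r_{k+1}\ge r_k/2$.

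Suppose now that $r_k\le r_0/2$. Let $j<k$ be the last index with $r_j\ge2r_k$. Then $r_j\le2r_{j+1}\le4r_k$, and (4.8) yields

$$r_k\le\|z^k-z^j\|\le Ck^{3/4}r_k^{q/2}.$$

Solving for $r_k$ gives the result. $\square$

We next recall ILMM [18, Algorithm 3.1]. Its parameters are $\rho,\tau,\gamma,\delta,\sigma\in(0,1)$, $\alpha>0$, $\beta\in(0,2]$, and positive sequences with $\theta_k\le\theta$ and $\sum_k\eta_k\le\eta<\infty$. At $z=z^k$ with $\nabla\psi\ne0$, it finds $d$ such that

$$(J^TJ+\mu I)d=-\nabla\psi+\zeta,\qquad \mu=\alpha h^\beta,\qquad \|\zeta\|\le\min\{\rho\|\nabla\psi\|,\theta_k\psi\}. \tag{4.9}$$

It then takes a step of one of three types.

1. If $\|H(z+d)\|\le\tau h$, then $s=d$.
2. Otherwise, if $\nabla\psi^Td\le-\gamma\|d\|^2$, then $s=\lambda d$.
3. Otherwise $d$ is replaced by $-\nabla\psi$, and $s=\lambda d$.

In types 2 and 3, $\lambda$ is the largest of $1,\delta,\delta^2,\dots$ with

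$$\|H(z+\lambda d)\|\le(1+\eta_k)h-\sigma\|\lambda d\|^2. \tag{4.10}$$

**Theorem 4.4.** *Let $q>2$, let* (4.1) *hold, and fix any admissible parameters of* ILMM. *If $\bar r$ is small, then every* ILMM *sequence with $z^0\in W$ is infinite and obeys*

$$r_k\ge c\min\{r_0,\ k^{-1/(2q-2)}\}\qquad\forall k\ge1.$$

*In particular, $N(\varepsilon)\ge c\,\varepsilon^{-(2q-2)}$ for small $\varepsilon$.*

*Proof.* Put $\Gamma=e^\eta$. If $n_1$ of the steps from $z^j$ to $z^l$ have type 1, then

$$h_l\le\Gamma\tau^{n_1}h_j. \tag{4.11}$$

Thus all residuals are small and $r_k\le C\bar r$. By (2.3), the method can stop only at $z^*$.

Let $\pi$ be the nearest-point projection onto $\mathcal M$. It is $C^1$ near $z^*$ because $\mathcal M$ is $C^2$ [9]. It is constant along the normal spaces of $\mathcal M$, so

$$\pi'(u)E'(\pi(u))^T=0. \tag{4.12}$$

**Part 1: single steps.** For type 1, the bound $\|J(J^TJ+\mu I)^{-1}\|\le1/(2\sqrt\mu)$ and $\beta\le2$ give

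$$\|Jd\|\le h+\|\zeta\|/(2\sqrt\mu)\le Ch.$$

Hence $\|s\|\le Ch^{1/2}$ by (4.3).

For types 2 and 3, we have $\nabla\psi^Td\le-\gamma\|d\|^2$. Together with (4.9), this gives $c\|\nabla\psi\|\le\|d\|\le C\|\nabla\psi\|$. Let $L\ge1$ be a local Lipschitz constant of $\nabla\psi$. For $\lambda\le\gamma/L$, the step $\lambda d$ decreases $\psi$ by at least $\gamma\lambda\|d\|^2/2$. It therefore decreases $h$ by at least $\gamma\lambda\|d\|^2/(2h)$, and so satisfies (4.10). Thus the accepted $\lambda$ is bounded away from zero, and (2.3) gives

$$c\|E\|\le\|s\|\le Ch\qquad\text{(types 2 and 3)}. \tag{4.13}$$

For type 2, (2.3) also gives $\|\zeta\|\le Ch^2\le CR\|d\|$. Then (4.9) implies $\|Jd\|^2\le-\nabla\psi^Td+CR\|d\|^2$. Since $J$ is Lipschitz and $\lambda\le1$,

$$\begin{aligned}\psi(z+s)&\le\tfrac12\|H+Js\|^2+Ch\|s\|^2\\&\le\psi(z)+\tfrac\lambda2\nabla\psi^Td+CR\|s\|^2\le\psi(z)-\tfrac\gamma4\|s\|^2.\end{aligned}$$

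All increases of $\psi$ after time $j$ sum to at most $C\sum_{k\ge j}\eta_k\psi_k\le Ch_j^2$. Hence the squared lengths of the type 2 steps after time $j$ sum to at most $Ch_j^2$.

For type 3, we have $s=-\lambda(E'^TE+G'^TG)$. Each $u$ on the segment $[z,z+s]$ satisfies $\|\pi(u)-z\|\le Ch$. By (4.12) and the Lipschitz continuity of $E'$,

$$\|\pi'(u)s\|\le Ch^2+CR^{q-1}h\le Ch^{2-1/q}.$$

So a step of type 3 moves $\pi(z)$ by at most $Ch^{2-1/q}$.

Add the displacements of $\pi(z^k)$ and use $\|z-\pi(z)\|\le Ch$. With $N=l-j$, we obtain

$$\|z^l-z^j\|\le C\big[(n_1+1)h_j^{1/2}+N^{1/2}h_j+Nh_j^{2-1/q}\big]. \tag{4.14}$$

**Part 2: blocks of steps.** Call an index $j$ *good* if $0<h_j\le3^q\Gamma Kr_j^q$. The index $0$ is good. Let $j$ be good, and suppose that there is a first $l>j$ with $\|z^l-z^j\|\ge r_j/4$. Every step after time $j$ has length at most $Cr_j^{q/2}\le r_j/4$. Hence

$$r_j/2\le r_k\le3r_j/2\qquad(j\le k\le l).$$

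Proposition 2.2(i) gives $h_l\ge cr_j^q$, so $n_1\le C$ by (4.11). Divide (4.14) by $r_j$ and absorb the first term on the right. This gives

$$c\le(Nr_j^{2q-2})^{1/2}+Nr_j^{2q-2},$$

and therefore

$$l-j\ge c\,r_j^{-(2q-2)}. \tag{4.15}$$

Suppose that $h_k\ge Kr_k^q$ for all $k\in[j,l)$. By (4.7) and (4.13), each step of type 2 or 3 in this block has length at least $cr_j^q$. Summing (4.10), and using that type 1 steps decrease $h$, shows that the squares of these lengths sum to at most $Ch_j\le Cr_j^q$. Thus $l-j\le Cr_j^{-q}$. This contradicts (4.15) for small $\bar r$, because $2q-2>q$.

Hence some $k\in[j,l)$ has $h_k<Kr_k^q\le3^qKr_l^q$. By (4.11), $l$ is good.

We obtain consecutive blocks starting at good indices $0=j_0<j_1<\cdots$, where the last block may be infinite. In block $i$ we have $r_k\ge r_{j_i}/2>0$. For $i\ge1$, we also have $r_k\ge r_{j_{i-1}}/4$, while $k\ge c\,r_{j_{i-1}}^{-(2q-2)}$ by (4.15). The theorem follows. $\square$

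## 5. Local convergence

We now show that both bounds of Theorem 4.2 are attained. This section needs no curvature condition and allows $q=2$. A superscript $+$ denotes evaluation at $z+d(\Delta)$.

**Lemma 5.1.** *Let $h>0$ be small and $R^{q-1/2}\le\Delta\le R$. Put $d=d(\Delta)$ and $t=\Delta/(2C_0R)$. Then*

$$\|H+Jd\|\le(1-t)\|G\|+CR^{1/2}th, \tag{5.1}$$

$$\|G^+\|\le\|H+Jd\|+Ct^2h,\qquad \|E^+\|\le C\Delta^2, \tag{5.2}$$

*where $C$ depends only on $F$, $p$ and $q$.*

*Proof.* The lower bound on $\Delta$ gives $h\le R^{1/2}\Delta$ and $R^{q-1}\le CR^{1/2}t$. Hence the vector $\hat d$ of Lemma 2.3 has norm at most $\Delta$, and (2.2) implies (5.1). The first part of (5.2) follows from Proposition 2.2(iii), since $R^{q-2}\Delta^2\le Ct^2h$.

Put $\bar E=E+E'd$ and $\bar G=G+G'd$. By (3.2),

$$E'^T\bar E+G'^T\bar G+\mu d=0. \tag{5.3}$$

Since $\|\bar G\|\le h$, we have $\|G'^T\bar G\|\le CR^{2q-1}\le C\Delta^2$. Taking the inner product of (5.3) with $d$ gives

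$$\mu\|d\|^2\le-\bar E^T(\bar E-E)+C\Delta^2\|d\|\le h\|\bar E\|+C\Delta^2\|d\|.$$

Either $\mu=0$ or $\|d\|=\Delta$, so $\mu\|d\|\le R^{1/2}\|\bar E\|+C\Delta^2$. Now (5.3) and Proposition 2.2(ii) give

$$c\|\bar E\|\le R^{1/2}\|\bar E\|+C\Delta^2.$$

Thus $\|\bar E\|\le C\Delta^2$. Since $E'$ is Lipschitz, the same bound holds for $\|E^+\|$. $\square$

**Theorem 5.2.** *Let Assumption 2.1 hold. For each sufficiently small $a>0$, Algorithm 3.2 converges to $z^*$ from every point of some neighbourhood of $z^*$. For $q>2$, the following hold.*

(i) *Rule A satisfies* (L) *with $\Gamma=\sqrt2$, and $N(\varepsilon)=O(\varepsilon^{-(q-2)/2})$.*

(ii) *Rule B passes the ratio test with $\sigma=\frac12$ and satisfies* (3.1). *It has $N(\varepsilon)=O(\varepsilon^{-2(q-2)/3})$ and $r_k=O(k^{-3/(2q-4)})$.*

(iii) *Rule C satisfies $h_{k+1}\le h_k$ and* (L) *with $\Gamma=1$, and $N(\varepsilon)=O(\varepsilon^{-(q-2)/2})$.*

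*For $q=2$, each rule gives $N(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* We first choose $a$ small, and then $h_0$ small in terms of $a$. By Lemma 5.1, for $R^{q-1/2}\le\Delta\le aR$,

$$\|G^+\|\le(1-t)\|G\|+\tfrac14th. \tag{5.4}$$

The radii of Rules A and B lie in this interval.

By Proposition 2.2(i), it suffices to reach $h\le c\varepsilon^q$. For each rule we show that the residual falls by a fixed factor within $CR^{-\nu}$ iterations, where $\nu$ is the claimed exponent. Summing a geometric series then gives $O(\varepsilon^{-\nu})$ iterations if $\nu>0$. If $\nu=0$, the total is $O(\log(1/\varepsilon))$.

(i) By (5.2), $\|E^+\|\le Ca^2h\le h/4$. Let $m=\max\{\|E\|,\|G\|\}$, so that $m\le h\le\sqrt2m$. With (5.4), we obtain

$$m^+\le(1-t/2)m,\qquad t=aR^{(q-2)/2}/(2C_0).$$

This gives the required decrease and the bound $h_k\le\sqrt2h_0$. Since $\|Jd\|\le h$, condition (L) holds.

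(ii) Here $t=aR^{2(q-2)/3}/(2C_0)$ and $\Delta^4=2C_0a^3th^2$. By (5.1),

$$P:=h^2-\|H+Jd\|^2\ge th^2/2.$$

By (5.2) and $t\le a$,

$$(h^+)^2\le\|H+Jd\|^2+C(t+a^3)th^2\le h^2-P/2\le(1-t/4)h^2.$$

This proves the ratio test and the required decrease. Since $h_k$ is monotone, the resulting iteration bound also gives $r_k\le CR_k=O(k^{-3/(2q-4)})$.

Finally, (3.2) gives $\mu\|d\|^2\le h^2$. Hence $\mu\le h^2/\Delta^2\le R$, and Proposition 3.1(c) yields (3.1).

(iii) Monotonicity holds by construction, and (L) follows from $\|Jd\|\le h$. If $\|G\|\le h/2$, then the step of Rule A has $\|G^+\|\le h/2$ and $\|E^+\|\le h/4$, so it is accepted. Therefore $\|G\|>h/2$ whenever the search is used. In that case (5.4) gives

$$\|G^+\|\le(1-t/2)\|G\|,\qquad \|G\|^2-\|G^+\|^2\ge th^2/8. \tag{5.5}$$

At $\Delta=R^{q-1/2}$ we have $\|E^+\|^2\le CR^{4q-2}$, whereas $th^2=R^{3q-3/2}/(2C_0)$. This radius therefore decreases the residual. So the search returns some $\Delta\ge R^{q-1/2}$, to which (5.2) and (5.5) apply.

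*Case 1: $\Delta=aR$.* By (5.5), $\|G\|$ falls by a fixed factor.

*Case 2: $\Delta<aR$.* Maximality and continuity give $h^+=h$. Put $g=\|E\|^2$. By (5.2), $\Delta\ge c(g^+)^{1/4}$. Hence

$$g^+-g=\|G\|^2-\|G^+\|^2\ge\frac{th^2}{8}\ge c\,\frac{h^2}{R}(g^+)^{1/4}.$$

In particular $g^+>0$, and by concavity,

$$(g^+)^{3/4}-g^{3/4}\ge\tfrac34(g^+)^{-1/4}(g^+-g)\ge ch^2/R.$$

Since $g\le h^2$, at most $CRh^{-1/2}=CR^{-(q-2)/2}$ consecutive steps belong to Case 2.

Now fix $j$, and consider the steps after time $j$ that end with a residual above $\frac34h_j$. All of them use the search. At their starting points, $\|G\|$ is decreasing and lies in $(\frac38h_j,h_j]$. Thus only boundedly many of them belong to Case 1. It follows that the residual reaches $\frac34h_j$ within $CR_j^{-(q-2)/2}$ iterations. $\square$

## 6. Other smooth NCP functions

One may hope to avoid the lower bounds by choosing another NCP function that is equally smooth. We show that this is impossible if the function takes both signs. The restriction is natural: a differentiable NCP function of one sign has zero gradient on its zero set, so $J$ is then singular at every solution of every NCP.

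For $q=m+\nu$ with $m$ an integer and $0<\nu\le1$, *Hölder class $C^q$* means that the derivatives of order $m$ exist and are locally $\nu$-Hölder. The function $\phi_{2,q}$ belongs to this class.

**Lemma 6.1.** *Let $\phi$ be an NCP function, and put $\omega(t)=\sup_{\|u\|\le t}|\phi(u)|$.*

(i) *If $\phi$ is twice continuously differentiable, then $\omega(t)=o(t^2)$.*

(ii) *If $\phi$ takes both signs and is of Hölder class $C^q$, then $\omega(t)=O(t^q)$.*

*Proof.* The complement of the zero set has two components: the open positive quadrant $U$ and the set $V=\{\min(a,b)<0\}$. The sign of $\phi$ is constant on each, and we may assume that $\phi>0$ on $V$.

(i) Since $\phi$ vanishes on both positive half-axes, its second-order Taylor polynomial at the origin is a multiple of $ab$. This polynomial is nonnegative on $V$, which contains $(-1,1)$ and $(-1,-1)$. So it is zero.

(ii) Suppose that the Taylor polynomial of degree $m$ is nonzero, and let $P_j$ be its lowest nonzero homogeneous part, of degree $j$. Then $P_j(u)=\lim_{t\downarrow0}t^{-j}\phi(tu)$. Hence $P_j\ge0$ on $V$ and $P_j\le0$ on $U$.

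If $j$ is even, then $-U\subset V$ forces $P_j=0$ on $U$. If $j$ is odd, then $P_j=0$ on the open second quadrant, because this quadrant and its negative both lie in $V$. Both conclusions contradict $P_j\ne0$. $\square$

**Theorem 6.2.** *Let $n=1$ and $F(x)=x+e^x-1$, so that $z^*=0$. Define $H$ by any continuously differentiable NCP function. For each small $\varepsilon$, there is $z^0$ with $\|z^0\|=2\varepsilon$ such that $\|z^N\|\le\varepsilon$ requires*

$$N\ge c\,\frac{\varepsilon}{\sqrt{\omega(2\varepsilon)}}\quad\text{under (L)},\qquad N\ge c\left(\frac{\varepsilon}{\sqrt{\omega(2\varepsilon)}}\right)^{4/3}\quad\text{under (S)}.$$

*Proof.* Take $z^0$ on the graph of $F$, so that $h_0\le\omega(2\varepsilon)$. It suffices to bound from below the first $N$ with $\|z^N-z^0\|\ge\varepsilon$. For $k<N$ we have $|x^k|\le1$. Writing $s^k=(u,v)$, we find

$$E_0(z^{k+1})-E_0(z^k)-E_0'(z^k)s^k=e^{x^k}(e^u-1-u).$$

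By (L), the left side is at most $3\Gamma h_0$. Hence $|u|\le1$ for small $\varepsilon$, and the right side is at least $cu^2$. Also $|v|\le C|u|+\|J_ks^k\|$.

Therefore (4.4) holds for these steps with $w=1$, and in particular $\|s^k\|^2\le Ch_0$. The derivations of (4.5) and (4.6) now apply unchanged. $\square$

For this strongly monotone problem, Lemma 6.1 and Theorem 6.2 have three consequences.

(i) If $\phi$ is twice continuously differentiable, the number of iterations needed to halve the error is unbounded near $z^*$. No method satisfying (L) then has a uniform local estimate $r_k\le C\vartheta^kr_0$ with $\vartheta<1$.

(ii) Let $q>2$. Among NCP functions of Hölder class $C^q$ that take both signs, the exponents $(q-2)/2$ and $2(q-2)/3$ are best possible. By Theorem 5.2, $\phi_{2,q}$ attains them.

(iii) If $\phi$ is $C^\infty$ and takes both signs, then under (L) the quantity $N(\varepsilon)$ grows faster than every power of $1/\varepsilon$.

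## 7. Conclusions

We have studied $\phi_{p,q}$ with $2\le p\le q$ at degenerate solutions of $C^2$ uniform P-problems. For $q>2$ and under the stated curvature conditions, the optimal exponent of $1/\varepsilon$ is $(q-2)/2$ for methods satisfying (L) and $2(q-2)/3$ for methods satisfying (S). For ILMM the exponent is at least $2q-2$. When $q=4$, these three numbers are $1$, $4/3$ and $6$. In this parameter range, only $p=q=2$ admits a logarithmic iteration bound under (L) on such problems.

Our upper bounds are local and use a problem-dependent constant $a$, and we have not proved a matching upper bound for ILMM itself. The lower bounds do not cover affine $F$. They also do not cover methods that violate (L), as undamped Newton steps and second-order corrections may do.

## References

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, *Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity*, Adv. Comput. Math. **45** (2019), 2771–2806.

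[2] J. S. Chen and S. H. Pan, *A family of NCP functions and a descent method for the nonlinear complementarity problem*, Comput. Optim. Appl. **40** (2008), 389–404.

[3] D. Davis, D. Drusvyatskiy and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

[4] F. Facchinei and C. Kanzow, *A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems*, Math. Program. **76** (1997), 493–512.

[5] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] J. Y. Fan, *Convergence rate of the trust region method for nonlinear equations under local error bound condition*, Comput. Optim. Appl. **34** (2006), 215–227.

[7] A. Fischer, *A special Newton-type optimization method*, Optimization **24** (1992), 269–284.

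[8] A. Fischer, A. F. Izmailov and M. V. Solodov, *Unit stepsize for the Newton method close to critical solutions*, Math. Program. **187** (2021), 697–721.

[9] R. L. Foote, *Regularity of the distance function*, Proc. Amer. Math. Soc. **92** (1984), 153–155.

[10] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. **23** (1986), 707–716.

[11] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, *Critical solutions of nonlinear equations: local attraction for Newton-type methods*, Math. Program. **167** (2018), 355–379.

[12] F. Jarre, *On Nesterov's smooth Chebyshev-Rosenbrock function*, Optim. Methods Softw. **28** (2013), 478–484.

[13] D. H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw. **13** (2000), 181–201.

[14] O. L. Mangasarian, *Equivalence of the complementarity problem to a system of nonlinear equations*, SIAM J. Appl. Math. **31** (1976), 89–92.

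[15] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.

[16] J. J. Moré, *The Levenberg-Marquardt algorithm: implementation and theory*, in: Numerical Analysis, Lecture Notes in Math. 630, Springer, Berlin, 1978, pp. 105–116.

[17] C. Oberlin and S. J. Wright, *An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems*, Math. Program. **117** (2009), 355–386.

[18] J. Tang, J. Zhou, J. H. Alcantara and J. S. Chen, *A family of smooth NCP functions and an inexact Levenberg-Marquardt method for nonlinear complementarity problems*, J. Nonlinear Convex Anal. **24** (2023), 2361–2385.

[19] M. K. Transtrum and J. P. Sethna, *Improvements to the Levenberg-Marquardt algorithm for nonlinear least-squares minimization*, arXiv:1201.5885, 2012.

[20] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
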